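# Optimization Flow Control with Estimation Error: An Inverse-Square Law for Every Link

Claude

*Autonomous unpublished manuscript*

Abstract— **We study synchronous dual-gradient flow control with strongly concave utilities when the sources estimate prices with error. Mehyar, Spanos and Low showed that some link returns to a region around its capacity, and asked for a result covering all links. Under their stepsize condition, we bound the overload of every link, and its unused capacity when its price is positive, at every sufficiently late time. Apart from a vanishing transient, the square of the bound is proportional to the sum of the squared errors of the sources, each divided by the square of its hop distance from the link. No rank or condition-number assumption is needed. For bounded errors, route lengths and link sharing, the limiting bound is independent of the network size on networks of subquadratic growth. We show that this fails at quadratic growth, that no faster-decaying weight is possible, and that the original region does not extend to all links.**

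## I. Introduction

In the flow control algorithm of Low and Lapsley [8], links adjust prices according to their load, and sources adjust rates according to the price of their path. In practice a source only has an estimate of this price. Mehyar, Spanos and Low [9] treated the estimation errors $v_s(t)$ as inexactness of the dual gradient. Their main theorem states that, under a stepsize condition with a margin $\eta\in(0,1)$, the inequality

$$|c_l-y_l(t)|<\frac1\eta\sum_{s\in S(l)}\alpha_s|v_s(t)| \tag{1}$$

holds for *some* link $l$ after finitely many steps. Here $c_l$ is the capacity, $y_l$ is the load, and the sum is over the sources using the link. The theorem does not say which link this is, and the load may leave the region again. The extension to all links is posed in [9] as an open problem.

Other analyses of inexact dual methods measure the error over the network as a whole. Fan, Arcak and Wen [7] prove $L_p$ stability of continuous-time flow control. Zhang, Zheng and Chiang [15] obtain a contraction region under biased stochastic feedback. Devolder, Glineur and Nesterov [6] and Necoara and Nedelcu [10] bound averaged iterates. Abeynanda et al. [1] allow general additive gradient errors in a consensus problem. They bound the *smallest* dual gradient among $T$ iterates by a bound on the norm of the whole error vector plus $O(T^{-1/2})$. Their bounds on the current iterate need an additional curvature assumption. Decay of influence with distance is known for the sensitivity of the optimal point [5], [12], at an exponential rate that depends on a condition number or a spectral gap.

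This paper bounds the *current* load of *each* link. Theorem 1 shows that the squared error of a source $h$ hops away enters with weight $h^{-2}$, with a constant that depends only on $\eta$. We know of no earlier bound of this kind that is free of both the size and the conditioning of the network. Theorem 2 shows that this order of decay is the best possible, and that (1) cannot be extended to every link with any constant in place of $1/\eta$.

The proof adapts several known ideas. Evaluation of a gradient at a shifted point is treated as a special kind of inexactness in [6]. Summing monotonicity inequalities against a balanced matrix goes back to the multipliers of Zames and Falb [14]. Comparison with earlier iterates, in place of the optimum, is used in the last-iterate analysis of Shamir and Zhang [13]. Weights varying in space and time on the diffusive scale come from heat kernel estimates [2]. The transient term is a localized analogue of Brézis's $1/t$ estimate for gradient flows [4].

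## II. Model, Assumptions, and Notation

We use the model of [8], [9]. There are $L$ links with capacities $c_l$, and $S$ sources. Source $s$ uses a nonempty set $L(s)$ of links, and $S(l)$ is the set of sources using link $l$. The rates $x_s\in I_s=[m_s,M_s]$ should maximize $\sum_sU_s(x_s)$ subject to $\sum_{s\in S(l)}x_s\le c_l$ for all $l$. The assumptions are those of [9]:

C1: Each $U_s$ is increasing and twice continuously differentiable on $I_s$, and $\sum_{s\in S(l)}m_s\le c_l$ for all $l$.

C2: $-U_s''\ge1/\alpha_s>0$ on $I_s$.

Put $\bar L=\max_s|L(s)|$, $\bar S=\max_l|S(l)|$, $\bar\alpha=\max_s\alpha_s$ and $K=\bar\alpha\bar L\bar S$. For real $q$, let $X_s(q)$ maximize $U_s(x)-qx$ over $I_s$. By C2, $X_s$ is nonincreasing and $\alpha_s$-Lipschitz. Starting from any $p(0)\ge0$, the algorithm is

$$x_s(t)=X_s\Big(\sum_{k\in L(s)}p_k(t)+v_s(t)\Big),\qquad y_l(t)=\sum_{s\in S(l)}x_s(t),$$

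$$p_l(t+1)=\big[p_l(t)-\gamma(c_l-y_l(t))\big]^+ . \tag{2}$$

The errors $v_s(t)$ are arbitrary real numbers and may depend on the trajectory. We fix $\eta\in(0,1)$ and use the stepsize condition of [9], with equality allowed:

$$0<\gamma\le\frac{2}{K}(1-\eta). \tag{3}$$

Since the constraints are linear and feasible, the optimal rates $x^*$ have a Lagrange multiplier vector $p^*$ [3]. We fix one. The pair $(x^*,p^*)$ is an equilibrium of the error-free algorithm.

Two links are *adjacent* if some source uses both. For links $l$ and $k$, let $h_{lk}$ be one plus their distance in this adjacency graph. The *hop distance* from $l$ to a source $s$ is

$$h_{ls}=\min_{k\in L(s)}h_{lk}.$$

Thus $h_{ls}=1$ exactly when $s$ uses $l$. Terms with an infinite distance are read as zero. Finally, let

$$\epsilon_s(T)^2=\max_{0\le n\le T}\ \frac1{n+1}\sum_{i=0}^{n}v_s(T-i)^2 .$$

In particular, $\epsilon_s(T)\le\sup_t|v_s(t)|$.

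## III. Price Estimation Error as a Shifted Argument

An estimation error is not an arbitrary perturbation of the gradient. The source still chooses a point on its true demand curve, although at the wrong price. Its rates at any two times, however far apart, are therefore related by a convexity inequality. We combine these inequalities over a window of $n\ge2$ steps.

Let $\kappa=6/\eta$. For $1\le i,j\le n$ define

$$\mu_{ij}=\begin{cases}\dfrac{2i}{j(j+1)},& i<j,\\[2mm] 0,& i=j,\\[1mm] \dfrac1{n+1},& i>j,\end{cases}\qquad\qquad \lambda_{ij}=\mu_{ij}+\kappa\,\mathbf 1\{j\equiv i+1 \bmod n\}.$$

For $f,u\in\mathbb R^n$ define the nonsymmetric bilinear form

$$[f,u]=\sum_{i,j}\lambda_{ij}f_i(u_i-u_j). \tag{4}$$

**Lemma 1:** The form (4) has the following properties.

a) It is unchanged when a constant is added to either argument, and $[f,f]=\frac12\sum_{i,j}\lambda_{ij}(f_i-f_j)^2$.

b) For all $\theta>0$ and all real $b$,
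$$[f,u]\le\theta[f,f]+\frac{2+\kappa}{2\theta}\sum_j(u_j-b)^2 .$$

c) If $\xi_i=-X_s(u_i)$ for all $i$, then $[\xi,u]\ge[\xi,\xi]/\alpha_s$.

*Proof.* Row $i$ and column $i$ of $\mu$ both sum to $\frac{2i}{i+1}-\frac{i+1}{n+1}\le2$. Hence $\sum\lambda_{ij}(f_i-f_j)=0$ for every $f$, which gives a). It also gives $[f,u]=\sum\lambda_{ij}(f_j-f_i)(u_j-b)$, and b) follows from $xy\le\frac\theta2x^2+\frac1{2\theta}y^2$.

For c), let $\Psi$ be an antiderivative of $-X_s$. It is convex with an $\alpha_s$-Lipschitz derivative, so [11, Theorem 2.1.5]

$$\xi_i(u_i-u_j)\ge\Psi(u_i)-\Psi(u_j)+\frac{(\xi_i-\xi_j)^2}{2\alpha_s}.$$

Multiply by $\lambda_{ij}$ and sum. The values of $\Psi$ cancel. ■

We next evaluate the form at a link. Fix a link $k$ and a time $T$, and count time backwards:

$$P_i=p_k(T+1-i),\qquad\Delta_i=P_{i+1}-P_i,\qquad\bar P_n=\frac1n\sum_{i\le n}P_i .$$

The movement of the price over the last $n$ steps is measured by

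$$Q_j=\sum_{i<j}(P_i-P_j)^2,\qquad Z_n=\sum_{j\le n}\frac{Q_j}{j(j+1)},\qquad Y_n=Z_n+\sum_{i<n}\Delta_i^2 .$$

Both $Z_n$ and $Y_n$ are nondecreasing. We add a subscript $k$ when several links are involved. The definitions and the Cauchy–Schwarz inequality give

$$\sum_{j\le n}(P_j-\bar P_n)^2=\frac1n\sum_{j\le n}Q_j\le(n+1)Z_n, \tag{5}$$

$$j^2(\bar P_j-\bar P_{j-1})^2=(P_j-\bar P_{j-1})^2\le\frac{Q_j}{j-1}\le3j(Z_j-Z_{j-1}),\qquad j\ge2. \tag{6}$$

**Lemma 2:** Let $2\le n\le T$, $P^+=(P_2,\dots,P_{n+1})$, $g_i=c_k-y_k(T-i)$ and $\vartheta_n=7\kappa^2/\sqrt n$. Then

$$\gamma[g,P^+]-\frac{\gamma^2}{2-\eta}[g,g]\le\frac n2(1+\vartheta_n)(Y_{n+1}-Y_n)-(1-\vartheta_n)Y_n . \tag{7}$$

*Proof.* Call the left side $\mathcal L$, and write $P=(P_1,\dots,P_n)$, so that $P^+=P+\Delta$. By (2), $P_i$ is the projection of $P_{i+1}-\gamma g_i$ onto $[0,\infty)$. Since $P_j\ge0$, this implies $(\Delta_i-\gamma g_i)(P_i-P_j)\ge0$, and hence $\gamma[g,P]\le[\Delta,P]$.

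Apply Lemma 1b) to $[\gamma g,\Delta]$ with $\theta=1/(2-\eta)$ and $b=0$. As $(2+\kappa)(1-\eta/2)\le\kappa-1$, we obtain

$$\mathcal L\le[\Delta,P]+(\kappa-1)\sum_{i\le n}\Delta_i^2 .$$

The cyclic part of $\lambda$ contributes $-\kappa\sum_{i\le n}\Delta_i^2+\kappa\Delta_n(P_{n+1}-P_1)$ to $[\Delta,P]$. For the part $\mu$, use

$$2\Delta_i(P_i-P_j)\le(P_{i+1}-P_j)^2-(P_i-P_j)^2 .$$

For fixed $j$, summation by parts shows that the terms $i<j$ contribute at most $-Q_j/(j(j+1))$. The terms $i>j$ telescope and contribute at most $(P_{n+1}-P_j)^2/(2(n+1))$. So $\mu$ contributes at most

$$-Z_n+\frac{Q_{n+1}}{2(n+1)}=-Z_n+\frac{n+2}2(Z_{n+1}-Z_n).$$

Also $\kappa\Delta_n(P_{n+1}-P_1)\le\frac{n+2}2\Delta_n^2+\frac{\kappa^2}{2(n+2)}(P_{n+1}-P_1)^2$. Together these give

$$\mathcal L\le-Y_n+\frac{n+2}2(Y_{n+1}-Y_n)+\frac{\kappa^2}{2(n+2)}(P_{n+1}-P_1)^2 . \tag{8}$$

By (6) and the Cauchy–Schwarz inequality, $(\bar P_n-P_1)^2\le3Z_n\ln n$. By (6) again, $(P_{n+1}-\bar P_n)^2\le3(n+1)(Z_{n+1}-Z_n)$. Since $\ln n\le\sqrt n$, the last term of (8) is at most $3\kappa^2(Y_{n+1}-Y_n)+3\kappa^2Y_n/\sqrt n$. This proves (7). ■

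If the left side of (7) were nonnegative and $\vartheta_n$ were zero, then $Y_n/(n(n+1))$ would be nondecreasing in $n$. This ratio is a mean squared speed of the price. Thus (7) is a way to bound the recent speed by the long-run speed, which is small.

## IV. Attraction at Every Link

A link with zero price need not be full, so we measure its state as follows.

**Definition:** The *mismatch* of link $l$ is

$$e_l(t)=\begin{cases}|y_l(t)-c_l|,&p_l(t)>0,\\ [y_l(t)-c_l]^+,&p_l(t)=0.\end{cases}$$

The set $\{e_l\le\delta\}$ is a *trapping region* for link $l$ if every trajectory lies in it from some time on.

In contrast with [9], the trajectory may not leave the region again. The entry time depends on $p(0)$. This is unavoidable, because a price falls by at most $\gamma c_l$ per step.

**Theorem 1:** Assume C1, C2 and (3). There is a constant $C_\eta\ge1$, depending only on $\eta$, such that for every error sequence, every link $l$ and every $T\ge C_\eta/(\gamma K)$,

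$$e_l(T)^2\le C_\eta\left[K\sum_s\frac{\alpha_s\,\epsilon_s(T)^2}{h_{ls}^2}+\frac1{\gamma^2T^2}\sum_k\frac{(p_k(0)-p_k^*)^2}{\big(1+h_{lk}^2/(\gamma KT)\big)^{3/2}}\right]. \tag{9}$$

In particular, if $|v_s(t)|\le\bar\epsilon_s$ for all $s$ and $t$, then the sets $\{e_l\le\delta_l\}$ are trapping regions for all links simultaneously, provided

$$\delta_l>\Big(C_\eta K\sum_s\alpha_s\bar\epsilon_s^{\,2}/h_{ls}^2\Big)^{1/2}.$$

The proof sums Lemma 2 over the links, with weights concentrated near $l$. Fix $l$ and $T$, discard the components of the network that do not contain $l$, and abbreviate $h_k=h_{lk}$, $h_s=h_{ls}$ and $\epsilon_s=\epsilon_s(T)$. Define

$$\tau=\frac{\eta^2}{5000\,\gamma K},\qquad w(n,h)=\Big(\frac n{n+\tau h^2}\Big)^{3/2}.$$

For a given $n\ge2$, write $W_k=w(n,h_k)$, $W_s=w(n,h_s)$ and $\phi_k=\tau h_k^2/(n+\tau h_k^2)\le1$. We need three facts about these weights:

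$$w(n+1,h_k)\ge\Big(1+\frac{\phi_k}n\Big)W_k, \tag{10}$$

$$\sum_{n\ge1}\frac{w(n,h)}{n^2}\le\int_0^\infty\frac{dx}{x^{1/2}(x+\tau h^2)^{3/2}}=\frac2{\tau h^2}, \tag{11}$$

$$W_s\ge W_k\quad\text{and}\quad\frac{(W_s-W_k)^2}{W_s}\le\frac{72\tau}n\phi_kW_k\qquad\text{for }k\in L(s). \tag{12}$$

For (10), with $a=\tau h_k^2$ the ratio of the two weights is $\big(1+\frac a{n(n+1+a)}\big)^{3/2}\ge1+\frac a{n(n+a)}$. For (12), either $h_k=h_s$, and there is nothing to prove, or $h_k=h_s+1$. In the second case $\varrho=(n+\tau h_k^2)/(n+\tau h_s^2)$ lies in $[1,4]$, and

$$\frac{(W_s-W_k)^2}{W_sW_k}=\varrho^{3/2}(1-\varrho^{-3/2})^2\le18(1-\varrho^{-1})^2\le\frac{72\tau^2h_k^2}{(n+\tau h_k^2)^2}\le\frac{72\tau\phi_k}{n}.$$

The next lemma will be used for the form (4) and also for the ordinary product of real numbers.

**Lemma 3:** Let $[\cdot,\cdot]$ be a bilinear form and $\mathcal N\ge0$ a function such that $[f,f]\ge0$ and $[f,u]\le\theta[f,f]+\mathcal N(u)/\theta$ for all $f$, $u$ and $\theta>0$. Suppose that

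$$\Big[\xi_s,\ v_s+\sum_{k\in L(s)}u_k\Big]\ge\frac{[\xi_s,\xi_s]}{\alpha_s}\qquad\text{for all }s,$$

and let $g_k=\sum_{s\in S(k)}\xi_s$. Then

$$\sum_kW_k\Big(\gamma[g_k,u_k]-\frac{\gamma^2}{2-\eta}[g_k,g_k]\Big)\ge-\frac{4\gamma}\eta\sum_sW_s\alpha_s\mathcal N(v_s)-\frac\eta{16n}\sum_k\phi_kW_k\mathcal N(u_k).$$

*Proof.* Let $E=\sum_sW_s[\xi_s,\xi_s]/\alpha_s$. Summing the hypothesis with weights $W_s$ gives

$$E\le\sum_kW_k[g_k,u_k]+\sum_sW_s[\xi_s,v_s]+\sum_s\sum_{k\in L(s)}(W_s-W_k)[\xi_s,u_k].$$

In the second sum take $\theta=\eta/(4\alpha_s)$. This bounds it by $\frac\eta4E+\frac4\eta\sum_sW_s\alpha_s\mathcal N(v_s)$. In the terms of the third sum with $W_s>W_k$, take $\theta=\eta W_s/(4\bar L\alpha_s(W_s-W_k))$. By (12), this bounds it by

$$\frac\eta4E+\frac{288K\tau}{\eta n}\sum_k\phi_kW_k\mathcal N(u_k),\qquad\text{where}\quad\frac{288K\tau}\eta\le\frac\eta{16\gamma}.$$

A nonnegative quadratic form is convex, so $[g_k,g_k]\le\bar S\sum_{s\in S(k)}[\xi_s,\xi_s]$. With $W_k\le W_s$ and (3), this gives

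$$\frac\gamma{2-\eta}\sum_kW_k[g_k,g_k]\le\frac{\gamma K}{2-\eta}E\le\Big(1-\frac\eta2\Big)E .$$

Combine these inequalities and multiply by $\gamma$. ■

*Proof of Theorem 1.* Let $\Omega$ be the bracket in (9). Below, $C$ denotes constants that depend only on $\eta$.

Let $n_1=\lceil(168\kappa^2)^2\rceil$, so that $\vartheta_n\le1/24$ for $n\ge n_1$. Let $N$ be the least power of two with $N\ge\max\{n_1,1/(\gamma K)\}$. Then $\tau\le N$ and $\gamma KN\le4n_1$. We take $T\ge8n_1/(\gamma K)$, so that $T\ge2N$. Define

$$A_n=\sum_kw(n,h_k)Y_{k,n},\qquad F_n=\frac{16\gamma}{\eta^2}(n+1)\sum_sw(n,h_s)\alpha_s\epsilon_s^2 .$$

The proof has three steps.

*a) Comparison of Windows:* Let $2\le n\le T$. Apply Lemma 3 to the form (4), with

$$\xi_{s,i}=-x_s(T-i),\qquad v_{s,i}=v_s(T-i),\qquad u_k=P_k^+,\qquad\mathcal N(u)=\frac4\eta\min_b\sum_j(u_j-b)^2 .$$

Its hypotheses hold by Lemma 1, since $2+\kappa\le8/\eta$. We have $\mathcal N(v_s)\le\frac4\eta(n+1)\epsilon_s^2$, and (5) gives $\mathcal N(u_k)\le\frac4\eta(n+2)Y_{k,n+1}$. The vector $g_k$ differs from the one in Lemma 2 only by the constant $c_k$, so (7) applies. After division by $1+\vartheta_n$ we get

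$$(1-2\vartheta_n)A_n\le\frac n2\sum_kW_k(Y_{k,n+1}-Y_{k,n})+\frac12\sum_k\phi_kW_kY_{k,n+1}+F_n . \tag{13}$$

The middle term is the cost of using unequal weights. By (10) it is absorbed by the growth of the weights with $n$, and (13) yields

$$(n+2-4\vartheta_n)A_n\le nA_{n+1}+2F_n .$$

In terms of $H_n=A_n/(n(n+1))$, this reads

$$\Big(1-\frac{4\vartheta_n}{n+2}\Big)H_n\le H_{n+1}+\frac{2F_n}{n(n+1)(n+2)} .$$

We have $\sum_{n\ge n_1}4\vartheta_n/(n+2)\le12\vartheta_{n_1}\le\frac12$. So the product of the factors on the left over all $n\ge n_1$ is at least $\frac12$. By (11),

$$\sum_{n\ge1}\frac{F_n}{n(n+1)(n+2)}\le\frac{32\gamma}{\eta^2\tau}\sum_s\frac{\alpha_s\epsilon_s^2}{h_s^2}\le C\gamma^2\Omega .$$

Therefore

$$H_n\le2H_{n'}+C\gamma^2\Omega\qquad\text{whenever }n_1\le n\le n'\le T. \tag{14}$$

*b) A Long Window:* We find $n'\in[T/2,T]$ with $H_{n'}\le C\gamma^2\Omega$. Let $u(t)=p(t)-p^*$, $\xi_s=x_s^*-x_s(t)$ and $g_k=\sum_{s\in S(k)}\xi_s$. The projection in (2) is nondecreasing and 1-Lipschitz, so

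$$u_k(t+1)^2\le u_k(t+1)\,\big(u_k(t)-\gamma g_k\big).$$

With $d_k=u_k(t)-u_k(t+1)$, this is the same as $u_k(t+1)^2+d_k^2\le u_k(t)^2-2\gamma g_ku_k(t)+2\gamma g_kd_k$. Hence

$$u_k(t+1)^2+\frac\eta2d_k^2\le u_k(t)^2-2\Big(\gamma g_ku_k(t)-\frac{\gamma^2}{2-\eta}g_k^2\Big).$$

Apply Lemma 3 with $n=T$, $[f,u]=fu$ and $\mathcal N(u)=u^2/4$. Its hypothesis holds because $X_s$ is nonincreasing and $\alpha_s$-Lipschitz. Writing $\|u\|^2=\sum_kw(T,h_k)u_k^2$, we obtain

$$\|u(t+1)\|^2+\frac\eta2\|p(t+1)-p(t)\|^2\le\Big(1+\frac1T\Big)\|u(t)\|^2+\frac{2\gamma}\eta\sum_sw(T,h_s)\alpha_sv_s(t)^2 .$$

The last terms sum to at most $F_T$ over $0\le t<T$. Since $w(T,h)\le T/(\tau h^2)$, we have $F_T\le C\gamma^2T^2\Omega$. By the definition of $\tau$, also $\|u(0)\|^2\le C\gamma^2T^2\Omega$. As $(1+1/T)^T\le3$, it follows that

$$\max_{t\le T}\|u(t)\|^2+\sum_{t<T}\|p(t+1)-p(t)\|^2\le C\gamma^2T^2\Omega . \tag{15}$$

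By (15), some integer $n'\in[T/2,T]$ satisfies $\sum_kw(T,h_k)\Delta_{k,n'}^2\le C\gamma^2T\Omega$. Moreover,

$$\sum_kw(T,h_k)Q_{k,n'+1}\le4n'\max_{t\le T}\|u(t)\|^2 .$$

Since $w(n',h)\le w(T,h)$, these two bounds give

$$\sum_kw(n',h_k)(Y_{k,n'+1}-Y_{k,n'})\le C\gamma^2T\Omega .$$

Now use (13) at $n'$, with $\phi_k\le1$:

$$\Big(\frac12-2\vartheta_{n'}\Big)A_{n'}\le\frac{n'+1}2\sum_kw(n',h_k)(Y_{k,n'+1}-Y_{k,n'})+F_T\le C\gamma^2T^2\Omega .$$

So $H_{n'}\le C\gamma^2\Omega$. Since $N\le n'$, (14) gives $A_n\le C\gamma^2n^2\Omega$ for $n_1\le n\le N$.

*c) The Load at Time $T$:* Let $k$ be a link used by a source in $S(l)$, or $l$ itself. Then $h_k\le2$, so $w(n,h_k)\ge(n/(5N))^{3/2}$ for $n\le N$. Hence

$$Z_{k,n}\le C\gamma^2\Omega\,n^{1/2}N^{3/2},\qquad1\le n\le N,$$

where the case $n<n_1$ follows from $Z_{k,n}\le Z_{k,n_1}$. By (6) and the Cauchy–Schwarz inequality on each block $2^{m-1}<j\le2^m$,

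$$\sum_{j=2}^N|\bar P_{k,j}-\bar P_{k,j-1}|\le\sum_{m=1}^{\log_2N}\sqrt{3Z_{k,2^m}}\le C\gamma N\sqrt\Omega .$$

This bounds $|\bar P_{k,n}-P_{k,1}|$ for every $n\le N$. Together with (5), it gives

$$\frac1n\sum_{i\le n}|P_{k,i}-P_{k,1}|\le C\gamma N\sqrt\Omega,\qquad1\le n\le N. \tag{16}$$

For $1\le n<N$, let $\bar y_n=\frac1n\sum_{i=1}^ny_l(T-i)$. The Lipschitz property of $X_s$ and (16) imply

$$|y_l(T)-\bar y_n|\le CK\gamma N\sqrt\Omega+3\sum_{s\in S(l)}\alpha_s\epsilon_s\le C\sqrt\Omega . \tag{17}$$

Here we used $\gamma KN\le4n_1$ and $\big(\sum_{s\in S(l)}\alpha_s\epsilon_s\big)^2\le\bar\alpha\bar S\sum_{s\in S(l)}\alpha_s\epsilon_s^2\le\Omega$. Summing (2) over the window gives

$$\gamma n(\bar y_n-c_l)\le P_{l,1}-P_{l,n+1},\quad\text{with equality if }P_{l,1},\dots,P_{l,n}>0. \tag{18}$$

By (16) we can choose $n\in[N/2,N)$ with $|P_{l,n+1}-P_{l,1}|\le C\gamma N\sqrt\Omega$. Then (17) and (18) give $y_l(T)-c_l\le C\sqrt\Omega$.

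Suppose now that $p_l(T)=P_{l,1}>0$. If $P_{l,1},\dots,P_{l,n}$ are all positive, equality in (18) gives $\bar y_n\ge c_l-C\sqrt\Omega$. Otherwise let $j\ge1$ be the least index with $P_{l,j+1}=0$. Then equality in (18) for the window $j$ gives $\bar y_j>c_l$. In both cases (17) yields $y_l(T)\ge c_l-C\sqrt\Omega$. ■

We have not tried to make $C_\eta$ small, and for a single link the constant in (1) is better. What (9) adds is that it holds at every link and at all late times. Its constant does not involve the numbers of links and sources, the rank or singular values of the routing matrix, an upper bound on $-U_s''$, or the set of saturated links. It also does not deteriorate as $\gamma\to0$.

## V. Constant Error

Suppose $|v_s(t)|\le\epsilon$ for all $s$ and $t$, as when prices in a bounded range are reported with a fixed number of bits. Theorem 1 gives

$$\limsup_{t\to\infty}e_l(t)\le\bar\alpha\epsilon\sqrt{C_\eta\bar L\bar S\,\Gamma_l},\qquad\Gamma_l=\sum_sh_{ls}^{-2}.$$

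Say that the network has *growth* $(G,\beta)$ if, for every link $l$ and every $r\ge1$, at most $Gr^\beta$ sources have $h_{ls}\le r$. For example, a line or a ring with contiguous routes has growth $(2\bar L\bar S,1)$. Summation by parts gives $\Gamma_l\le\sum_{r\ge1}2r^{-3}\min\{Gr^\beta,S\}$, so

$$\Gamma_l\le2G\Big(1+\frac1{2-\beta}\Big)\quad\text{if }\beta<2,\qquad\qquad\Gamma_l\le2G(1+\ln S)+1\quad\text{if }\beta=2. \tag{19}$$

Thus, for fixed $\eta,\bar\alpha,\bar L,\bar S,G$ and $\beta<2$, every link is trapped in a region of width $O(\epsilon)$, however large the network is.

The transient is also independent of the size. Suppose that $0\le\beta\le2$, that every link is used, and that $|p_k(0)-p_k^*|\le R$ for all $k$. At most $\bar LGr^\beta$ links have $h_{lk}\le r$. Splitting the links at the radii $2^m\sqrt{\gamma KT}$, $m\ge0$, bounds the second term in the bracket of (9) by

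$$9\bar LG\,K^2R^2\,(\gamma KT)^{\beta/2-2}.$$

## VI. Quantization and Fluctuation Error of Marking

*Quantization.* In the marking model of [9], a source with round-trip time $d_s$ has error $|v_s(t)|\le1/(2d_sx_s(t))$. If all $m_s>0$, Theorem 1 gives, for every link of an arbitrary network,

$$\limsup_{t\to\infty}e_l(t)^2\le\frac{C_\eta K}4\sum_s\frac{\alpha_s}{(d_sm_sh_{ls})^2}.$$

*Fluctuation.* It is noted in [9] that a worst-case bound on random marking errors gives an essentially trivial region. Theorem 1 does not need such a bound. Assume only that $\mathbb E[v_s(t)^4\mid\text{past}]\le\sigma_s^4$. The errors may be biased, and may be correlated across sources. For example, the fraction of marks among $w$ independently marked packets deviates from the marking probability with fourth moment at most $3/(16w^2)$.

Let $V_m=2^{-m}\sum_{0\le i<\min\{2^m,T+1\}}v_s(T-i)^2$, so that $\epsilon_s(T)^2\le2\sup_{m\ge0}V_m$. The variables $v_s(t)^2-\mathbb E[v_s(t)^2\mid\text{past}]$ are orthogonal and have variance at most $\sigma_s^4$. Hence $\mathbb E[V_m-\sigma_s^2]^+\le2^{-m/2}\sigma_s^2$. Summing over $m$ gives $\mathbb E\,\epsilon_s(T)^2\le9\sigma_s^2$. Taking expectations in (9), we obtain

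$$\limsup_{t\to\infty}\mathbb E\,e_l(t)^2\le9C_\eta K\sum_s\frac{\alpha_s\sigma_s^2}{h_{ls}^2}.$$

## VII. Sharpness of the Region

We now show that distant sources must appear in the bound, and that their weight cannot decay faster.

**Theorem 2:** Fix any $0<\gamma<2/9$. There are networks with quadratic utilities, $\alpha_s=1$ and $\bar L=\bar S=3$ (so $K=9$), and periodic trajectories with positive prices and $|v_s(t)|\le\epsilon$, where $\epsilon>0$, of the following two kinds.

a) *Failure of (1) at a given link:* For any prescribed $\Lambda$, some link satisfies $|y_l(t)-c_l|\ge\Lambda\epsilon$ for all $t$, although its own sources make no error.

b) *Optimality of the weight:* The networks are arbitrarily large, have growth $(12,2)$, and contain a link with
$$\limsup_{t\to\infty}e_l(t)^2\ge c_0\,\epsilon^2\max\{\Gamma_l,\ \ln S\},$$
where $c_0>0$ is an absolute constant.

Moreover, the weight $h^{-2}$ in (9) cannot be replaced by any weight that is $o(h^{-2})$.

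*Proof.* Both examples are layered. The links lie in layers $0,\dots,D$, and layer $0$ is the single link $l$. A source of layer $k<D$ uses one link of layer $k$ and $a_k$ links of layer $k+1$. The sources of layer $k$ use each link of layer $k$ exactly $o_k$ times, and each link of layer $k+1$ exactly $b_k$ times.

Let $0<\omega<\pi$ and $z=(e^{\mathrm i\omega}-1)/\gamma$. Given complex numbers $\chi_0,\dots,\chi_{D-1}$, set

$$\rho_k=o_k\chi_k-b_{k-1}\chi_{k-1},\qquad\nu_k=\frac{a_k\rho_{k+1}-\rho_k}z-\chi_k, \tag{20}$$

where terms containing $\chi_{-1}$ or $\chi_D$ are zero. In layer $k$, let the deviations of rate, load and price from equilibrium, and the error, be the real parts of $(-1)^ke^{\mathrm i\omega t}$ times

$$\chi_k,\qquad\rho_k,\qquad\rho_k/z,\qquad\nu_k,$$

respectively. By (20), load deviations are sums of rate deviations. Price increments are $\gamma$ times load deviations. Each rate deviation is minus the sum of the path price deviation and the error.

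Any finite sum of such solutions is a trajectory of the algorithm. Indeed, take $B$ larger than all the deviations, and put $I_s=[0,2B]$, $U_s'(x)=2B|L(s)|+B-x$ and $c_k=B|S(k)|$. Rates $B$ and prices $2B$ form an equilibrium, and no projection is ever active.

By the *error-free recursion* we mean

$$\rho_0=1,\qquad o_k\chi_k=b_{k-1}\chi_{k-1}+\rho_k,\qquad a_k\rho_{k+1}=\rho_k+z\chi_k . \tag{21}$$

*a)* Take $D\ge2$, $o_k=a_k=2$ and $b_k=1$. Let $\omega=2\pi/M$, with $M$ odd and so large that $|z|\le1/4$. Define $\chi_0,\dots,\chi_{D-1}$ by (21). Induction gives $|\rho_k|\le(3/4)^k$ and $|\chi_k|\le2(3/4)^k$ for $k<D$. In (20) all the $\nu_k$ vanish except the last, which satisfies

$$|\nu_{D-1}|\le(5/|z|+2)(3/4)^{D-1}=:\epsilon .$$

On the other hand, $y_l(t)-c_l=\cos(2\pi t/M)$. Since $M$ is odd, this is bounded away from zero, uniformly in $t$ and $D$. It remains to take $D$ large.

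*b)* Take $o_k=1$ throughout. Call a source layer a *split* if $(a_k,b_k)=(2,1)$, a *merge* if $(a_k,b_k)=(1,2)$, and *plain* if $(a_k,b_k)=(1,1)$. Let $m\ge2$ and $J=4^m$. The first $2m$ layers alternate between split and merge, and so end in a single link. They are followed by stages $j=1,\dots,J$. Stage $j$ begins at layer $k_j=2m+2^j-2$ and consists of one split followed by $2^j-1$ plain layers. Thus $D=k_{J+1}$.

*Growth.* Source layer $i$ has at most $\max\{2,\,i-2m+2\}$ sources. For an integer $r\ge1$, the sources within $r$ hops of a link in layer $k$ lie in layers $k-r,\dots,k+r-1$. If $k\le2m+4r$, there are at most $12r^2$ of them. Otherwise $i-2m+2$ varies by a factor less than two over these layers. They then contain at most one split, and at most $4r$ sources are within reach. So the network has growth $(12,2)$.

Stage $j$ has at most $4^j$ sources, all with $h_{ls}\ge2^j$. Therefore $\Gamma_l\le J+4$ and $S\le4^{J+1}$. For the same reason, $\sum_s\varphi(h_{ls})=o(J)$ for any fixed nonnegative weight $\varphi(h)=o(h^{-2})$. It thus suffices to make $\limsup e_l^2$ at least an absolute constant times $J\epsilon^2$.

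*One stage.* Fix $J/2<j\le J$. Let $M=\lceil64\pi/\gamma\rceil$ and $\omega=\omega_j=2\pi/(4^jM)$. Then

$$4^{-j}/51\le|z|\le4^{-j}/32 .$$

Run the recursion (21) up to $k_{j+1}\le2^{j+2}$. Put $\Pi_k=\prod_{i<k}b_i$ and $\zeta_k=\prod_{i<k}(a_ib_i)^{-1}$. In the variables $f_k=\chi_k/\Pi_k$ and $r_k=\rho_k/\Pi_k$, the recursion becomes

$$f_k=\sum_{i\le k}r_i,\qquad r_k=\zeta_k+z\sum_{i<k}\frac{\zeta_k}{\zeta_i}f_i .$$

The sequence $\zeta_k$ is nonincreasing. It equals $2^{-k}$ for $k\le2m$, and $2^{-i}/J$ for $k_i<k\le k_{i+1}$. Hence $\sum_k\zeta_k\le3$, and

$$|f_k|\le3+|z|k^2\max_{i<k}|f_i| .$$

As $|z|k^2\le1/2$, induction gives $|f_k|\le6$, and so $|r_k|\le\zeta_k+6|z|k$. Since $\Pi_k=\sqrt J$ for $k\ge2m$, we have

$$|\chi_k|\le6\sqrt J,\qquad|\rho_k|\le2^{1-j}\sqrt J,\qquad k_j<k\le k_{j+1}. \tag{22}$$

Fix a smooth function $\psi$ equal to $1$ on $(-\infty,1/3]$ and to $0$ on $[2/3,\infty)$, and let $\psi_k=\psi((k-k_j)/2^j)$. Apply (20) to the sequence $\psi_k\chi_k$, extended by zero. The resulting errors $\nu_k$ vanish unless $k_j<k<k_{j+1}$. These layers are plain, and (21) gives

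$$z\nu_k=(\psi_{k+1}-2\psi_k+\psi_{k-1})\chi_k+(\psi_{k+1}-\psi_k)\rho_{k+1}+(\psi_k-\psi_{k-1})\rho_k ,$$

where $\chi$ and $\rho$ are the values before the cutoff. By (22) the right side is $O(4^{-j}\sqrt J)$. So $|\nu_k|\le C_0\sqrt J$ for an absolute constant $C_0$. The load deviation at link $l$ is still $\cos\omega_jt$.

*Superposition.* Add these solutions over $J/2<j\le J$. Their errors occur at disjoint sets of sources, so $|v_s(t)|\le\epsilon:=C_0\sqrt J$. The sum has period $4^JM$. At every multiple of this period,

$$(y_l-c_l)^2=\frac{J^2}4=\frac{J\epsilon^2}{4C_0^2}.$$

This proves b) and the last assertion. ■

## VIII. Conclusion and Future Work

Under the assumptions and stepsize condition of [9], bounded estimation errors leave every link in a trapping region, whose squared width is an inverse-square sum of the squared errors. No faster-decaying weight is valid on all networks. For bounded route lengths and link sharing, the width is independent of the network size at every growth exponent below two. At exponent two the worst case is of order $\epsilon\sqrt{\ln S}$, by (19) and Theorem 2.

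Our results concern link loads in the synchronous algorithm. They do not bound the individual source rates, and they do not allow feedback delays. The best dependence of $C_\eta$ on $\eta$, and a constant small enough for numerical design, also remain to be found.
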